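\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}

\title[Short Proofs of Identifiability from Partial Trajectories]
{Short Proofs of Identifiability Criteria for Linear Dynamics with Partial Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

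\begin{abstract}
We simplify the proofs of Gong's theorems on determining a matrix $A$
and a rank-$r$ matrix $X_0$ from selected entries of
$X_0,AX_0,\ldots,A^TX_0$. Suppose that $r$ trajectories with linearly
independent initial states are observed in full. We show that the
recovery problem is then equivalent to a decoupled linear system, whether
or not its solution is unique. Both directions of Gong's global rank
criterion, and the reconstruction formulas, follow at once. In the same
setting, one shift matrix and its transpose show that the necessary
dimension counts are generically sufficient. For arbitrary sampling sets,
we reprove that maximal Jacobian rank at one point with full-rank factors
implies maximal rank generically and local identifiability at that point.
Neither the constant-rank theorem nor the inverse function theorem is used.
\end{abstract}

\maketitle

\section{Introduction}

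Sensors usually record only a few coordinates of an evolving state, but
they record them many times. Dynamical sampling~\cite{ADK} asks when such
records determine the initial state of a known system $x_{t+1}=Ax_t$.
System identification asks for $A$. If neither the matrix nor the states
are known, the two questions must be answered together, and the equations
become nonlinear.

Gong~\cite{Gong} studied this joint problem for $m$ trajectories. Their
initial states are the columns $x_0^{(i)}$ of a rank-$r$ matrix
$X_0\in\R^{n\times m}$, and the data are
\begin{equation}\label{eq:data}
 y_t^{(i)}=S_iA^tx_0^{(i)},\qquad 1\le i\le m,\quad 0\le t\le T,
\end{equation}
where $S_i$ selects coordinates. The main recovery theorem
\cite[Theorem~4.4]{Gong} assumes that $r$ trajectories with linearly
independent initial states, called basis trajectories, are observed in
full. It says that the data determine $(A,X_0)$ exactly when a Krylov
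matrix has rank $n$ and certain observability matrices have rank $r$.
A second theorem \cite[Theorem~3.13]{Gong} allows arbitrary sampling
sets and passes from one point of maximal Jacobian rank to almost all
points.

We prove both theorems and their corollaries at full strength, without
using any result of~\cite{Gong}. The original proofs, the only ones we
know of, are already elementary. The gain here is that several of their
steps turn out to be unnecessary.

\subsection{Main contributions}
\begin{enumerate}[leftmargin=2em]
\item \emph{One argument for both directions of the global theorem.}
The proof in~\cite{Gong} has a uniqueness argument for sufficiency and
two perturbation constructions for necessity. We replace all three by
one equivalence: with fully observed basis trajectories, the pairs that
fit the data correspond to the solutions of the linear
system~\eqref{eq:linear}. This also describes all such pairs when
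recovery fails.

\item \emph{One construction for genericity.}
In the same setting, generic recovery rests in~\cite{Gong} on two
constructions. The second distributes $r$ coordinate vectors among
chains adapted to the sampling set. We dispense with it by transposing
the first.

\item \emph{Local theory on a coordinate subspace.}
We write $X_0=UV^\top$ and freeze an invertible $r\times r$ block of $V$.
Local identifiability at a point of maximal Jacobian rank then follows
from the definition of the derivative. This removes the kernel
computation for the factorization map, the constant-rank theorem, and
the comparison of two manifolds by the inverse function theorem.
\end{enumerate}

\subsection{Related work}

\subsubsection{Identification from state data}
For fully observed states, van Waarde, Eising, Trentelman and Camlibel
describe the systems that fit the data by a linear matrix equation and
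read off a rank criterion \cite[Proposition~6]{vWETC}. We take the same
point of view. The pseudoinverse formula for $A$ is the one used in
dynamic mode decomposition~\cite{Tu}.

The equations~\eqref{eq:linear} themselves occur in Gong's sufficiency
proof. There the second equation is derived after a rank hypothesis has
been used to identify $A$. Our observation is that $A$ need not be
identified first, and that every step is then reversible.

The shift in Lemma~\ref{lem:shift} is that of
\cite[Appendix~C]{Gong}, written in an arbitrary basis; such shifts are
familiar from Brunovsk\'y's canonical form~\cite{Bru}. Transposing it is
an instance of Kalman's duality between controllability and
observability~\cite{Kal}.

\subsubsection{Jacobian criteria}
Full rank of a derivative is a classical test for local
identifiability~\cite{Rot}. For low-rank matrix completion, the
$r^2$ trivial directions and the generic rank test appear in Singer and
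Cucuringu~\cite{SC}; see also~\cite{KTT}. A recent zero--one law for
linearly parameterized analytic systems~\cite{BHOT} likewise passes from
one nonzero determinant to almost all inputs. We keep this standard
determinant argument, which Gong also uses. Freezing an invertible block
is the usual way to put coordinates on matrices of fixed rank.

\subsection{Paper organization}
Section~\ref{sec:setting} fixes notation. The local results are stated
in Section~\ref{sec:local} and the global ones in
Section~\ref{sec:global}. Appendices~\ref{app:local}
and~\ref{app:global} contain the respective proofs. The proof of the
main result, Theorem~\ref{thm:global}, opens Appendix~\ref{app:global}
and depends on no other statement in the paper.

\section{Problem Setting}\label{sec:setting}

Throughout, $T\ge1$, $1\le r\le\min\{n,m\}$, and $[m]=\{1,\ldots,m\}$.
For $i\in[m]$, the matrix $S_i\in\R^{q_i\times n}$ consists of $q_i$
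distinct rows of $I_n$. The set of real $n\times m$ matrices of rank $r$
is $\Mcal_r$. The data~\eqref{eq:data} come from a pair
$(A,X_0)\in\R^{n\times n}\times\Mcal_r$, and $y^{(i)}$ denotes the
column obtained by stacking $y_0^{(i)},\ldots,y_T^{(i)}$. A dagger
denotes the Moore--Penrose pseudoinverse.

\subsection{Observation maps}
For $X\in\R^{n\times m}$, $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$,
put
\[
 \Psi(A,X)=\bigl(S_iA^tXe_i\bigr)_{i\in[m],\,0\le t\le T},
 \qquad
 \Phi(A,U,V)=\Psi(A,UV^\top).
\]
Both maps are polynomial. We write $\theta=(A,U,V)$ and
$J(\theta)=D\Phi(\theta)$, and we say that $\theta$ has
\emph{full-rank factors} if $\rank U=\rank V=r$. In that case the tangent
vectors to $\Mcal_r$ at $UV^\top$ are the matrices
$\Delta U\,V^\top+U\Delta V^\top$. Set
\[
 d=n^2+nr+mr-r^2 .
\]

\subsection{Identifiability and genericity}
We use the notions of~\cite{Gong}.

\begin{definition}
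Call $(\wt A,\wt X)$ \emph{consistent} if $\rank\wt X=r$ and
$\Psi(\wt A,\wt X)=\Psi(A,X_0)$. The pair $(A,X_0)$ is
\emph{globally identifiable} if it is the only consistent pair, and
\emph{locally identifiable} if it is isolated among the consistent
pairs. It is \emph{infinitesimally identifiable} if $D\Psi(A,X_0)$
annihilates no nonzero tangent vector to $\R^{n\times n}\times\Mcal_r$.
\end{definition}

A property is \emph{generic} if it holds wherever some fixed nonzero
polynomial in the parameters does not vanish. It then holds Lebesgue
almost everywhere.

\section{Jacobian rank and local identifiability}\label{sec:local}

In this section the sampling sets are arbitrary.

\subsection{Fixing the gauge}
Replacing $(U,V)$ by $(UQ,VQ^{-\top})$ does not change $UV^\top$. The
corresponding directions at $\theta$ form the gauge space
\[
 \Gcal(\theta)=\{(0,UH,-VH^\top):H\in\R^{r\times r}\}.
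\]
For an $r$-element set $\I\subseteq[m]$, let $V_\I$ be the square matrix
formed by the rows of $V$ indexed by $\I$. The directions that freeze
this block form the $d$-dimensional coordinate subspace
\[
 \Hcal_\I=\{(\Delta A,\Delta U,\Delta V):\Delta V_\I=0\}.
\]
Let $J_\I(\theta)$ be the restriction of $J(\theta)$ to $\Hcal_\I$. As a
matrix, it is $J(\theta)$ with $r^2$ columns deleted.

\begin{lemma}\label{lem:gauge}
If $V_\I$ is invertible, then
\[
 J_\I(\theta)\text{ is injective}
 \iff \rank J(\theta)=d
 \iff \ker J(\theta)=\Gcal(\theta).
\]
\end{lemma}

\subsection{Consequences of maximal rank}
The next two statements are Theorem~3.13 and Corollary~3.16
of~\cite{Gong}.

\begin{theorem}\label{thm:generic}
Suppose that $\rank J(\theta_0)=d$ at some point $\theta_0$ with
full-rank factors. Then, for generic $\theta$,
\[
 \ker J(\theta)=\Gcal(\theta),\qquad
 \rank J(\theta)=d,\qquad \dim\ker J(\theta)=r^2 .
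\]
\end{theorem}

\begin{corollary}\label{cor:local}
Suppose that $\theta=(A,U,V)$ has full-rank factors and
$\rank J(\theta)=d$. Every $\wt\theta$ sufficiently close to $\theta$
with $\Phi(\wt\theta)=\Phi(\theta)$ equals $(A,UQ,VQ^{-\top})$ for a
unique invertible $Q$, and $Q\to I_r$ as $\wt\theta\to\theta$. The pair
$(A,UV^\top)$ is locally identifiable.
\end{corollary}

\section{Global identifiability and linear recovery}\label{sec:global}

\subsection{Recovery from fully observed basis trajectories}
Fix an $r$-element set $\I\subseteq[m]$. The hypothesis of this section
is
\begin{equation}\label{eq:basis}
 B_0:=X_0[:,\I]\text{ has rank }r,
 \qquad S_j=I_n\quad(j\in\I).
\end{equation}
The matrices $B_t=A^tB_0$, $0\le t\le T$, are then part of the data, and
so are
\[
 K_-=[B_0,\ldots,B_{T-1}],\qquad
 K_+=[B_1,\ldots,B_T],\qquad
 \Ocal_i=\begin{bmatrix}S_iB_0\\ \vdots\\ S_iB_T\end{bmatrix}.
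\]
The main result is Theorem~4.4 of~\cite{Gong}.

\begin{theorem}\label{thm:global}
Under~\eqref{eq:basis}, the pair $(A,X_0)$ is globally identifiable if
and only if
\begin{equation}\label{eq:ranks}
 \rank K_-=n,\qquad \rank\Ocal_i=r\quad(i\notin\I).
\end{equation}
In that case
\begin{equation}\label{eq:formulas}
 A=K_+K_-^\dagger,\qquad
 x_0^{(i)}=B_0c_i\ \text{ with }\ c_i=\Ocal_i^\dagger y^{(i)}
 \quad(i\notin\I).
\end{equation}
\end{theorem}

The proof finds all consistent pairs, which leads to the following
extension of \cite[Remark~4.8]{Gong}.

\begin{corollary}\label{cor:fiber}
Under~\eqref{eq:basis}, the consistent pairs form an affine space of
dimension
\[
 n(n-\rank K_-)+\sum_{i\notin\I}(r-\rank\Ocal_i).
\]
Global, local and infinitesimal identifiability are each equivalent
to~\eqref{eq:ranks}. When they hold, $\rank J(A,U,V)=d$ for every
factorization $X_0=UV^\top$ with $U\in\R^{n\times r}$ and
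$V\in\R^{m\times r}$.
\end{corollary}

\subsection{Generic recovery under the dimension counts}
Counting the columns of $K_-$ and the rows of $\Ocal_i$ shows
that~\eqref{eq:ranks} forces
\begin{equation}\label{eq:counts}
 rT\ge n,\qquad (T+1)q_i\ge r\quad(i\notin\I).
\end{equation}
The generic converse is \cite[Corollary~4.9]{Gong}. Here the parameters
are $A$, $B_0$ and the vectors $c_i\in\R^r$ with $x_0^{(i)}=B_0c_i$,
$i\notin\I$.

\begin{corollary}\label{cor:counts}
Suppose that $S_j=I_n$ for $j\in\I$ and that~\eqref{eq:counts} holds.
Then a generic pair with $\rank X_0=\rank X_0[:,\I]=r$
satisfies~\eqref{eq:ranks}. It is therefore globally identifiable and
has Jacobian rank $d$.
\end{corollary}

\appendix

\section{Proofs of the local results}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
The derivative of $UV^\top$ in a gauge direction is
$UHV^\top-UHV^\top=0$, so $J(\theta)$ vanishes on $\Gcal(\theta)$. For
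each $\Delta V$, the equation $\Delta V_\I=-V_\I H^\top$ has exactly one
solution $H$. Hence the space of all directions is
$\Gcal(\theta)\oplus\Hcal_\I$, and
\[
 \rank J(\theta)=\rank J_\I(\theta),\qquad
 \ker J(\theta)=\Gcal(\theta)\oplus\ker J_\I(\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Choose $\I$ so that $V_\I$ is invertible at $\theta_0$. By
Lemma~\ref{lem:gauge}, the polynomial
$\det V_\I\cdot\det\bigl(J_\I(\theta)^\top J_\I(\theta)\bigr)$ is
nonzero at $\theta_0$, and the conclusions hold wherever it is nonzero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Choose $\I$ with $V_\I$ invertible. By Lemma~\ref{lem:gauge},
$J_\I(\theta)$ is injective, so
\begin{equation}\label{eq:isolated}
 \Phi(\theta+\delta)-\Phi(\theta)=J_\I(\theta)\delta+o(\|\delta\|)\ne0
 \quad\text{for all small nonzero }\delta\in\Hcal_\I .
\end{equation}
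For $\wt\theta=(\wt A,\wt U,\wt V)$ near $\theta$, put
\[
 Q=(\wt V_\I^{-1}V_\I)^\top,\qquad
 \theta'=(\wt A,\wt UQ^{-1},\wt VQ^\top).
\]
Then $\theta'-\theta\in\Hcal_\I$ and $\Phi(\theta')=\Phi(\wt\theta)$.
Moreover $Q\to I_r$ and $\theta'\to\theta$ as $\wt\theta\to\theta$. If
$\Phi(\wt\theta)=\Phi(\theta)$, then~\eqref{eq:isolated} gives
$\theta'=\theta$, which is the asserted form. The matrix $Q$ is unique
because $U$ is injective.

Finally, every rank-$r$ matrix $\wt X$ near $UV^\top$ has factors near
$(U,V)$, namely $\wt U=\wt X[:,\I]V_\I^{-\top}$ and
$\wt V^\top=(\wt U^\top\wt U)^{-1}\wt U^\top\wt X$. So $(A,UV^\top)$ is
locally identifiable.
\end{proof}

\section{Proofs of the global results}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We determine when a pair $(\wt A,\wt X)$ is consistent. Since
$\rank B_0=r$, the rank-$r$ matrices $\wt X$ that match the basis
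trajectories at time $0$ are exactly those with $\wt X[:,\I]=B_0$ and
$\wt Xe_i=B_0\wt c_i$ for $i\notin\I$. The vectors $\wt c_i\in\R^r$ are
free and are determined by $\wt X$.

The basis trajectories then match at all times if and only if
$\wt A^tB_0=B_t$ for $t\le T$, or equivalently $\wt AB_t=B_{t+1}$ for
$t<T$. When this holds, the remaining samples of $(\wt A,\wt X)$ are
$S_i\wt A^tB_0\wt c_i=S_iB_t\wt c_i$. Thus consistent pairs correspond
bijectively to solutions of
\begin{equation}\label{eq:linear}
 \wt AK_-=K_+,\qquad \Ocal_i\wt c_i=y^{(i)}\quad(i\notin\I).
\end{equation}
These linear equations have no unknown in common, and the true pair
provides a solution. It is the only one exactly when $K_-$ has
independent rows and each $\Ocal_i$ has independent columns. In that
case $K_-K_-^\dagger=I_n$ and $\Ocal_i^\dagger\Ocal_i=I_r$, which
gives~\eqref{eq:formulas}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fiber}]
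The solutions of~\eqref{eq:linear} form an affine space of the stated
dimension, and the bijection above is affine. If~\eqref{eq:ranks} fails,
there is therefore a line through $(A,X_0)$ in
$\R^{n\times n}\times\Mcal_r$ on which $\Psi$ is constant. This rules
out all three kinds of identifiability.

Suppose that~\eqref{eq:ranks} holds. Theorem~\ref{thm:global} gives
global, hence local, identifiability. Let $X_0=UV^\top$ and
$\theta=(A,U,V)$. Since $B_0=UV_\I^\top$, the block $V_\I$ is
invertible. Take $\delta=(\Delta A,\Delta U,\Delta V)\in\ker
J_\I(\theta)$. The entries of $B_0$ and $K_\pm$ are components of
$\Phi$, so their derivatives along $\delta$ vanish. Differentiating
$B_0=UV_\I^\top$ and $K_+=AK_-$ gives
\[
 \Delta U\,V_\I^\top=0,\qquad \Delta A\,K_-=0,
\]
so $\Delta U=0$ and $\Delta A=0$. As $U=B_0V_\I^{-\top}$, the derivative
of $y^{(i)}$ along $\delta$ is now $\Ocal_iV_\I^{-\top}\Delta V^\top
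e_i$. It vanishes, so row $i$ of $\Delta V$ is zero for $i\notin\I$.
Hence $\delta=0$.

Lemma~\ref{lem:gauge} gives $\rank J(\theta)=d$ and
$\ker J(\theta)=\Gcal(\theta)$. If $D\Psi(A,X_0)$ annihilates a tangent
vector $(\Delta A,\Delta U\,V^\top+U\Delta V^\top)$, the chain rule puts
$(\Delta A,\Delta U,\Delta V)$ in $\Gcal(\theta)$, and the tangent
vector is zero.
\end{proof}

\begin{lemma}\label{lem:shift}
If $W\in\R^{n\times q}$ has rank $q\ge1$ and $k\ge1$, then some
$F\in\R^{n\times n}$ satisfies
$\rank[W,FW,\ldots,F^{k-1}W]=\min\{n,kq\}$.
\end{lemma}

\begin{proof}
Extend the columns of $W$ to a basis $w_1,\ldots,w_n$, put $w_j=0$ for
$j>n$, and define $Fw_j=w_{j+q}$. The matrix in question is
$[w_1,\ldots,w_{kq}]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counts}]
Condition~\eqref{eq:ranks} says that the polynomial
\[
 \det(K_-K_-^\top)\prod_{i\notin\I}\det(\Ocal_i^\top\Ocal_i)
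\]
does not vanish at $(A,B_0)$. It suffices to show that each factor is
nonzero somewhere. For the first, apply Lemma~\ref{lem:shift} with $k=T$
to any $W=B_0$ of rank $r$, and take $A=F$. For the factor indexed by
$i$, apply it with $k=T+1$ to $W=S_i^\top$, and take $A=F^\top$. The
matrix with block rows $S_i,S_iA,\ldots,S_iA^T$ then has rank
$\min\{n,(T+1)q_i\}\ge r$. If $B_0$ selects $r$ independent columns of
this matrix, then $\rank\Ocal_i=r$. The last assertion follows from
Theorem~\ref{thm:global} and Corollary~\ref{cor:fiber}.
\end{proof}

\end{document}
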